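# Local privacy in non-regular models: efficiency at every privacy level and the threshold α = log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amorino and Gloter observed that $\alpha$-local differential privacy makes the uniform model regular, slowing its rate from $n$ to $\sqrt n$. We determine how far this regularization goes when $\alpha$ may depend arbitrarily on the sample size. We compute, up to universal constants, the largest distance that a private channel can keep between two laws. This distance governs the minimax rate in every model that is finite-dimensional for it. We then identify a threshold at $\alpha=\log n$. Below it, every log-concave location family, regular or not, attains the private Cramér–Rao bound up to a factor $1+O(m^{-1/6})$, where $m=n\min(1,\alpha^2)e^{-\alpha}$, uniformly in the density. Above it, privacy is free in every model of finite Hellinger dimension: if $\alpha-\log n\to\infty$, some private protocol is asymptotically equivalent to the raw sample in Le Cam's sense. The uniform model shows that each statement fails on the other side of the threshold.

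*MSC2020 subject classifications: Primary 62F12, 62B15; secondary 62C20, 68P27*

## 1 Introduction

Much of the data that statisticians analyse describes individuals, and is collected on condition that it reveals little about any one of them. Differential privacy [11] gives this condition a mathematical form. In its local version, which goes back to Warner [24], each individual randomizes their own record, and a parameter $\alpha$ bounds the log-likelihood ratio carried by the released value.

Small values of $\alpha$ are the traditional focus. Large values also matter, because shuffling $n$ reports still gives strong central privacy when $e^\alpha$ is well below $n$ [4, 12]. A theory of private estimation should therefore let $\alpha$ vary with $n$.

Minimax theory for bounded $\alpha$ was developed in [9]. Rohde and Steinberger [22] and Duchi and Ruan [10] showed that total variation then takes the role played by the Hellinger distance in the classical theory [8]. For regular scalar models and fixed $\alpha$, Steinberger [23] identified the optimal asymptotic variance as the inverse of the maximal private Fisher information. Optimal channels are studied in [13, 17, 18], and the Fisher information for large $\alpha$ in [2, 5].

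Our starting point is the work of Amorino and Gloter [1]. They factorize every private channel through an extremal one and apply this to the uniform law on $(0,\theta]$. The privatized model is regular at almost every $\theta$, with information at most $(e^\alpha-1)^2/\theta^2$. Their estimator approaches this bound as $\alpha\to0$, if it is given a preliminary value just below $\theta$.

Without privacy, the same model has rate $n$ and a limit experiment of Poisson type [16]. One model thus has two incompatible asymptotic theories. We ask which applies at a given pair $(n,\alpha)$, and what happens for other singular models.

The closest work on this question concerns two simple hypotheses. Pensia, Asadi, Jog and Loh [21] showed that, for large $\alpha$, the sample complexity of testing is not determined by the total variation and Hellinger distances. They also showed that its non-private order is recovered, up to at most logarithmic factors, once $e^\alpha$ reaches the non-private sample complexity.

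### 1.1 Our contribution

We first describe, for every $\alpha$, the largest distance $d_\alpha$ that a private channel can keep between two laws (Proposition 1). It behaves like a multiple of total variation on the most informative event of probability $e^{-\alpha}$, and like the Hellinger distance elsewhere. Its modulus of continuity gives the minimax rate in every model that is finite-dimensional for $d_\alpha$ (Theorem 1).

Our two principal results lie on either side of $\alpha=\log n$.

* **Above the threshold** (Theorem 2). Consider any model of finite Hellinger dimension, on any sample space and with no smoothness assumption. If $\alpha-\log n\to\infty$, the analyst can turn the private reports into $n$ synthetic observations whose joint law is within $o(1)$ of $P^{\otimes n}$ in total variation. No bounded decision problem is then affected by privacy, even in its constant.

* **Below the threshold** (Theorem 3). For every log-concave location family, the minimax quadratic risk $R_{n,\alpha}$ and the maximal private Fisher information $J_\alpha$ satisfy
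$$|\,nJ_\alpha R_{n,\alpha}-1\,|\le Cm^{-1/6}\qquad\text{whenever } m:=n\min(1,\alpha^2)e^{-\alpha}\ge1 .$$
The constant does not depend on $n$, on $\alpha$ or on the shape of the density.

For the uniform law, the risk on the logarithmic scale is asymptotic to $e^\alpha/(n(e^\alpha-1)^2)$ below the threshold and to $1/n^2$ above it. For unbounded densities we obtain rates faster than $\sqrt n$ even at fixed $\alpha$.

Several ingredients are classical. Our preliminary estimator adapts the robust tests of Le Cam [19] and Birgé [6]; private tournaments appear in [15]. Randomized response with a non-uniform background law is related to the privacy blanket of [4]. Completing a sample by simulation is the sample amplification of [3]. Non-private finite-sample location estimation is studied in [7].

Section 2 sets up the problem. Section 3 treats general finite-dimensional models, and Section 4 gives the exact constants. Section 5 contains examples, and Section 6 discusses implementation. The longer proofs are in Appendices A–C.

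## 2 Problem formulation

Let $X_1,\dots,X_n$ be independent with law $P$, which belongs to a model $\mathcal P$ on a measurable space $\mathcal X$. A channel is a Markov kernel $Q$ from $\mathcal X$ to a standard Borel space. It belongs to $\mathcal Q_\alpha$ if $Q(A\mid x)\le e^\alpha Q(A\mid x')$ for all $A,x,x'$.

An *$\alpha$-protocol* is sequentially interactive. User $i$ releases $Z_i\sim Q_i(\cdot\mid X_i,Z_1,\dots,Z_{i-1})$, through a channel that lies in $\mathcal Q_\alpha$ for every value of the past. We write $\Pi_P$ for the law of $(Z_1,\dots,Z_n)$. The value $\alpha=\infty$ means that there is no constraint. Throughout,
$$a=e^{-\alpha},\qquad \lambda=e^\alpha-1,\qquad \bar\alpha=1\wedge\alpha,\qquad Pg=\int g\,dP .$$
The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

For laws $P,P'$ with densities $p,p'$, put
$$M=\frac{P+P'}2,\qquad s=\frac{p'-p}{p'+p},\qquad d(P,P')^2=4Ms^2,\qquad H(P,P')^2=\int(\sqrt p-\sqrt{p'})^2 .$$
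Then $2H^2\le d^2\le4H^2$ and $d\le2$. The function $d$ is a metric, known as Le Cam's distance up to a constant [20], because
$$\frac{2(p-p')^2}{p+p'}=4\int_0^\infty(pe^{-pv}-p'e^{-p'v})^2\,dv .$$
We will use the bound $\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\sqrt n\,H(P,P')$. For bounded $g$, the Cauchy–Schwarz inequality applied to $g$ and to $g^2$ gives
$$|Pg-P'g|\le d(P,P')\sqrt{Mg^2},\qquad \big|\sqrt{Pg^2}-\sqrt{P'g^2}\big|\le\|g\|_\infty\,d(P,P'). \tag{1}$$

Let $Z$ be the output of a channel $Q$ with input $X\sim M$. Set $t(Z)=\mathbb E[s(X)\mid Z]$ and $V=\mathbb E\,t(Z)^2$. Since $QP'=(1+t)QM$ and $QP=(1-t)QM$,
$$d(QP,QP')^2=4V,\qquad (QP')t=V=-(QP)t,\qquad (QP)t^2\vee(QP')t^2\le(1+\|t\|_\infty)V. \tag{2}$$

Our notion of finite dimension is the following.

**Definition 1.** A metric space is *$D$-doubling* if every closed ball can be covered by $D$ closed balls of half its radius.

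## 3 Main results: finite-dimensional models

### 3.1 The private distance

Define the metric
$$d_\alpha(P,P')=\sup_{Q\in\mathcal Q_\alpha}d(QP,QP')\ \le\ d(P,P'),$$
and define $H_\alpha$ from $H$ in the same way. Rounding $t(Z)$ shows that channels with finitely many outputs suffice in both suprema.

Let $s^*$ be the nonincreasing rearrangement on $(0,1)$ of $|s|$ under $M$, extended by zero beyond $1$. Put
$$\Lambda_\alpha=e^\alpha\Big(\int_0^as^*\Big)^2+\int_a^1(s^*)^2,$$
where the first term is omitted if $\alpha=\infty$.

**Proposition 1.** *For all $P,P'$ and $\alpha\in(0,\infty]$, with universal constants,*
$$d_\alpha(P,P')^2\asymp\bar\alpha^2\Lambda_\alpha .$$
*If $\alpha<\infty$, every $Q\in\mathcal Q_\alpha$ with finitely many outputs satisfies*
$$\|t\|_\infty\le Ce^{\alpha/2}d_\alpha(P,P'). \tag{3}$$

*Proof.* The case $\alpha=\infty$ is immediate. Otherwise, the conditional law of $X$ given $Z$ has a density with respect to $M$ that takes values in $[a,e^\alpha]$. Since $s^*$ is nonincreasing,
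$$a(M|s|)^2\le\Lambda_\alpha\le2e^\alpha(M|s|)^2. \tag{4}$$

Suppose $\alpha\le1$. As $Ms=0$, we have $|t|\le\lambda M|s|$. Conversely, if $Z\in\{-1,1\}$ is randomized response applied to the sign of $s$, then $\sqrt V\ge\mathbb E[sZ]=\tanh(\alpha/2)M|s|$. Together with (4), this gives both claims.

Suppose $\alpha>1$. Write $s=s_1+s_2$, where $s_2$ is $s$ clipped to $[-s^*(a),s^*(a)]$. Then $M|s_1|\le\int_0^as^*$ and $|\mathbb E[s_1\mid Z]|\le e^\alpha M|s_1|$. Hence
$$\mathbb E\big[\mathbb E[s_1\mid Z]^2\big]\le e^\alpha(M|s_1|)^2\le\Lambda_\alpha,\qquad Ms_2^2=a\,s^*(a)^2+\int_a^1(s^*)^2\le\Lambda_\alpha .$$
It follows that $V\le4\Lambda_\alpha$.

For the lower bound, use independent randomization to generate from $X$ a uniform variable $U$ with $|s(X)|=s^*(U)$. Let $I_0=(0,a]$ and $I_i=(2^{i-1}a,2^ia]$ for $i\ge1$. The interval containing $U$ and the sign of $s$ define $k\le C\alpha\le C\lambda$ cells $C_z$. Release $z$ with probability $(1+\lambda\mathbf 1_{C_z})/(k+\lambda)$. This gives
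$$V=\frac\lambda{k+\lambda}\sum_z\frac{(\mathbb E[s\mathbf 1_{C_z}])^2}{\lambda^{-1}+\mathbb P(C_z)}\ge c\sum_{i\ge0}\frac1{2^ia}\Big(\int_{I_i}s^*\Big)^2 .$$
The term $i=0$ of the last sum is the first term of $\Lambda_\alpha$. By monotonicity, term $i$ is at least $\frac14\int_{I_{i+1}}(s^*)^2$. Thus $V\ge c\Lambda_\alpha$.

Finally, for any channel, the bound $e^\alpha$ on the conditional density gives $|t|\le e^\alpha\int_0^as^*\le e^{\alpha/2}\sqrt{\Lambda_\alpha}$. This proves (3). ∎

**Remark 1.** Inequality (3) explains the regularization found in [1]. Consider two laws at the limit of private distinguishability, so that $nd_\alpha^2=O(1)$. If $e^\alpha=o(n)$, the log-likelihood ratio $\log\frac{1+t}{1-t}$ of every single report is $O(\sqrt{e^\alpha/n})$. Non-regular limits of Poisson type come from single observations with a non-negligible likelihood ratio, and below $\alpha=\log n$ no report has one.

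### 3.2 Rates of convergence

For $\psi:\mathcal P\to\mathbb R$, let
$$\omega_\alpha(r)=\sup\{|\psi(P)-\psi(P')|:\ P,P'\in\mathcal P,\ d_\alpha(P,P')\le r\}.$$

**Theorem 1.** *Let $n\ge1$ and $\alpha\in(0,\infty]$.*

1. *For every $\alpha$-protocol, every estimator $\hat\psi$ and every $v<\frac12\omega_\alpha(1/\sqrt{2n})$,*
$$\sup_{P\in\mathcal P}\mathbb P_P(|\hat\psi-\psi(P)|>v)\ge\tfrac14 .$$
2. *If $(\mathcal P,d_\alpha)$ is $D$-doubling, there are an $\alpha$-protocol and an estimator such that*
$$\sup_{P\in\mathcal P}\mathbb P_P\big(|\hat\psi-\psi(P)|>\omega_\alpha(x/\sqrt n)\big)\le Ce^{-cx}\qquad\text{for all }x>0,$$
*where $c$ and $C$ depend only on $D$.*

The proof is in Appendix B.1. By Proposition 1, this modulus passes from the total variation modulus of [10, 22] to the Hellinger modulus of [8] as $\alpha$ grows.

### 3.3 When privacy is free

**Definition 2.** Privacy at level $\alpha_n$ is *free* for the models $\mathcal P_n$ if there are $\alpha_n$-protocols on $n$ users, and Markov kernels $T_n$ from their transcripts to samples of size $n$, such that
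$$\sup_{P\in\mathcal P_n}\mathrm{TV}(T_n\Pi_P,P^{\otimes n})\to0 .$$

The transcript is itself a randomization of the sample. The definition therefore says that the Le Cam distance between the private and raw experiments tends to zero. It asks the simulated sample to have the right law, and does not ask it to equal the users' data.

**Theorem 2.** *Let the models $(\mathcal P_n,d)$ be $D$-doubling, with $D$ independent of $n$.*

1. *If $\alpha_n-\log n\to\infty$, privacy is free.*
2. *More generally, privacy is free if $\alpha_n\to\infty$ and*
$$\eta_n:=\sup_{P,P'\in\mathcal P_n}\frac{\int_0^{e^{-\alpha_n}}(s^*)^2}{d(P,P')^2+1/n}\longrightarrow0 .$$
3. *Conversely, if privacy is free, then $n\int_0^{e^{-\alpha_n}}(s^*)^2\to0$ along every sequence of pairs in $\mathcal P_n$ with $nd(P,P')^2=O(1)$.*

The proof is in Appendix B.2.

**Remark 2.** The hypothesis holds whenever $\theta$ ranges over a subset of $\mathbb R^k$ and $H(P_\theta,P_{\theta'})\asymp\sum_i|\theta_i-\theta_i'|^{\gamma_i}$ with $\gamma_i\in(0,1]$. This is the usual behaviour of identifiable models on compact sets, whether their densities are smooth or have jumps, cusps or poles.

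Points 2 and 3 express the same condition: events of probability $e^{-\alpha}$ must carry a vanishing share of the information. They differ only in the range of pairs, and they give the same threshold in all the examples of Section 5.

## 4 Main results: exact constants in log-concave location models

Let $f$ be a log-concave density on $\mathbb R$ with distribution function $F$. We fix the unit of length by $\|f\|_\infty=1$. Let $P_\theta$ have density $f(\cdot-\theta)$, fix $B\ge1$, and define
$$R_{n,\alpha}=\inf_{\alpha\text{-protocols},\ \hat\theta}\ \sup_{|\theta|\le B}\mathbb E_\theta(\hat\theta-\theta)^2 .$$
In this section and its proofs, constants depend on $B$ only. The density may jump, and its Fisher information may be infinite.

### 4.1 The maximal private Fisher information

By translation invariance, $d_\alpha(h):=d_\alpha(P_\theta,P_{\theta+h})$ does not depend on $\theta$. For $u\in(0,1)$, set
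$$\bar u=u\wedge(1-u),\qquad j(u)=f(F^{-1}(u)),\qquad \zeta(u)=j(u)/\bar u .$$
Thus $\zeta$ is the two-sided hazard rate.

**Lemma 1.** *Let $\alpha\in(0,\infty]$ and $h>0$.*

1. *We have $d_\alpha(h)^2\asymp\bar\alpha^2\Psi_\alpha(h)$, where $\Psi_\alpha(h)=\int_{\bar u>a/4}(1\wedge h\zeta)^2du$. If $a\le\frac12$, the pair $(P_0,P_h)$ also satisfies $\int_0^a(s^*)^2\asymp\int_{\bar u<a}(1\wedge h\zeta)^2du$.*
2. *If $K\ge1$ and $Kh\le2B$, then $d_\alpha(Kh)^2\ge cK\,d_\alpha(h)^2$.*
3. *If $\alpha<\infty$, then*
$$J_\alpha:=\lim_{h\downarrow0}\frac{d_\alpha(h)^2}{h^2}=\sup_{h>0}\frac{d_\alpha(h)^2}{h^2}\asymp\bar\alpha^2\int_{\bar u>a/4}\zeta^2du\ \ge\ \frac{\bar\alpha^2}2 .$$
*Moreover, for $0<\varepsilon\le\frac14$, we have $\zeta(u)\le Ce^{\alpha/2}\sqrt{J_\alpha}/(\varepsilon\bar\alpha)$ whenever $\bar u\ge\varepsilon a$.*

The proof is in Appendix C.1. For a fixed channel, $d(QP_\theta,QP_{\theta+h})^2/h^2$ tends to the Fisher information at points of regularity. So $J_\alpha$ is the maximal private Fisher information of [1, 23], in a form that needs no differentiability. Section 6 gives an exact formula for it.

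### 4.2 The minimax risk

**Theorem 3.** *Let $n\ge3$, $n\alpha^2\ge1$ and $m=n\bar\alpha^2e^{-\alpha}$. The following statements hold uniformly in $f$.*

1. *For all $\alpha\le\infty$, we have $R_{n,\alpha}\asymp(nJ_{\alpha\wedge\log n})^{-1}$.*
2. *If $m\ge1$, then*
$$\frac1{nJ_\alpha+\pi^2/B^2}\ \le\ R_{n,\alpha}\ \le\ \frac{1+Cm^{-1/6}}{nJ_\alpha}.$$
*In particular, $|nJ_\alpha R_{n,\alpha}-1|\le Cm^{-1/6}$.*
3. *If $n\to\infty$ and $\alpha-\log n\to\infty$, then $R_{n,\alpha}/R_{n,\infty}\to1$.*

The proof is in Appendix B.3.

**Remark 3.** By Point 1 and Lemma 1, the order of the risk is determined by the squared hazard rate, with tails of probability about $\max(e^{-\alpha},1/n)$ removed. Privacy trims at the first level and sampling at the second. Point 2 shows that the Cramér–Rao bound is asymptotically exact when privacy does the trimming.

The difficulty in Point 2 is that an optimal channel can be very sensitive to the preliminary estimate. In the uniform model, the estimator of [1] is inconsistent as soon as its threshold exceeds $\theta$. We avoid this by optimizing the channel for the two endpoints of a confidence interval. The next lemma, proved in Appendix C.2, shows that little is lost.

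**Lemma 2.** *There is a universal $c_*>0$ such that, if $\alpha<\infty$, $0<\varepsilon\le\frac1{12}$ and*
$$h\sqrt{J_\alpha}\le c_*\varepsilon^2\bar\alpha e^{-\alpha/2}, \tag{5}$$
*then $d_\alpha(h)\ge(1-5\varepsilon)h\sqrt{J_\alpha}$.*

A channel that separates the endpoints at nearly maximal speed must then be efficient on the whole interval.

**Lemma 3.** *Let $[\theta_-,\theta_+]$ have length $h$ satisfying (5), with $c_*$ small enough. There are a channel in $\mathcal Q_\alpha$ and a function $Y$ of its output such that, for all $\theta\in[\theta_-,\theta_+]$,*
$$|\mathbb E_\theta Y-\theta|\le C\varepsilon h,\qquad \mathrm{Var}_\theta Y\le(1+C\varepsilon)/J_\alpha .$$

*Proof.* Write $J=J_\alpha$. By Lemma 2, some channel with finitely many outputs satisfies, for the pair $(P_{\theta_-},P_{\theta_+})$,
$$(1-6\varepsilon)h\sqrt J\le2\sqrt V\le h\sqrt J .$$
By (3) and (5), $\|t\|_\infty\le\varepsilon$. The second inequality in (1), together with (2), gives for every $\theta$ in the interval
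$$\sqrt{\mathbb E_\theta t^2}\le\sqrt{(1+\varepsilon)V}+\varepsilon h\sqrt J\le(1+3\varepsilon)\,h\sqrt J/2 .$$
Let $\theta_0$ be the midpoint and put $Y=\theta_0+ht/(2V)$. Then $\mathbb E_{\theta_\pm}Y=\theta_\pm$ and $\mathbb E_\theta(Y-\theta_0)^2\le(1+C\varepsilon)/J$.

The first inequality in (1) now shows that $\theta\mapsto\mathbb E_\theta Y$ is $(1+C\varepsilon)$-Lipschitz on the interval. This map fixes both endpoints, so it differs from the identity by at most $C\varepsilon h$. ∎

## 5 Examples of application to regular and irregular models

### 5.1 Application to the shifted gamma law

Let $P_\theta$ have density proportional to $(x-\theta)^{\beta-1}e^{-(x-\theta)}$ on $(\theta,\infty)$, with $|\theta|\le B$ and known shape $\beta>0$. The model is regular exactly when $\beta>2$.

**Proposition 2.** *Let $n\ge3$, $n\alpha^2\ge1$ and $b=e^\alpha\wedge n$. With constants depending on $\beta$ and $B$, the following holds.*

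| Shape | Order of $R_{n,\alpha}$ | Privacy is free if and only if |
|---|---|---|
| $0<\beta<1$ | $(n\bar\alpha^2b)^{-1/\beta}$ | $\alpha_n-\log n\to\infty$ |
| $1\le\beta<2$ | $(n\bar\alpha^2b^{2/\beta-1})^{-1}$ | $\alpha_n-\log n\to\infty$ |
| $\beta=2$ | $(n\bar\alpha^2(1+\log b))^{-1}$ | $\liminf\alpha_n/\log n\ge1$ |
| $\beta>2$ | $(n\bar\alpha^2)^{-1}$ | $\alpha_n\to\infty$ |

*Proof.* We begin with the rates. For $\beta\ge1$ the density is log-concave, with $\zeta(u)\asymp u^{-1/\beta}$. After a change of unit, Lemma 1 and Theorem 3 give the stated orders.

For every $\beta$, the pair $(P_0,P_h)$ has $s^*=1$ on $(0,F(h)/2)$, and $F(h)\asymp h^\beta$ for $h\le2B$. If $\beta<1$, the density decreases on its support, so $M|s|=F(h)$. Using (4) and $\Lambda_\alpha\le Ms^2\le M|s|$, we obtain
$$d_\alpha(h)^2\asymp\bar\alpha^2\min(e^\alpha h^{2\beta},h^\beta).$$
Lemma 4 in Appendix A, with $\gamma=\beta$, gives the rate. Applied with $\alpha=\infty$, that lemma also shows that all these models are doubling for $d$.

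We turn to the last column. If $\beta<2$ and $h=n^{-1/\beta}$, then $nd(h)^2\asymp1$ and $n\int_0^a(s^*)^2\ge\min(na,c)$. Points 1 and 3 of Theorem 2 give the claim.

Let $\beta\ge2$. Since $\int_0^a(s^*)^2\ge ad^2/4$, the condition $\alpha_n\to\infty$ is necessary. For $\beta>2$ it is sufficient, because Lemma 1 gives $\eta_n\le Ca^{1-2/\beta}$. For $\beta=2$, Lemma 1 gives
$$d(h)^2\asymp h^2(1+\log_+h^{-2}),\qquad \int_0^a(s^*)^2\asymp a\wedge\big[h^2(1+\log_+(a/h^2))\big].$$
Taking $h^2=1/(n\log n)$ shows that $(1-\alpha_n/\log n)_+\to0$ is necessary. Conversely, split the range of $h^2$ at $1/(n\log^2n)$ and at $\sqrt a$. This yields
$$\eta_n\le C\Big[\frac1{\log n}+\frac1{\alpha_n}+\Big(1-\frac{\alpha_n}{\log(n\log^2n)}\Big)_++\sqrt a\Big],$$
which tends to zero under the same condition. ∎

### 5.2 Application to the uniform law

Let $X$ be uniform on $(0,\theta]$, with $|\log\theta|\le B$, and take the loss $(\log\hat\theta-\log\theta)^2$. Then $\log X$ follows the location model with $f(y)=e^y\mathbf 1_{y<0}$.

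**Proposition 3.** *In this model $J_\alpha=(e^\alpha-1)^2/e^\alpha$. For $n\ge3$ and $n\alpha^2\ge1$, we have $R_{n,\alpha}\asymp[n\bar\alpha^2(e^\alpha\wedge n)]^{-1}$. As $n\to\infty$,*
$$R_{n,\alpha}\sim\begin{cases}\dfrac{e^\alpha}{n(e^\alpha-1)^2}&\text{if }n\alpha^2\to\infty\text{ and }\alpha-\log n\to-\infty,\\[2ex] \dfrac1{n^2}&\text{if }\alpha-\log n\to+\infty .\end{cases}$$
*Privacy is free if and only if $\alpha-\log n\to+\infty$.*

*Proof.* In the location model, $P_h=e^{-h}P_0+(1-e^{-h})P''$ for some law $P''$. For $Q\in\mathcal Q_\alpha$, the ratio $dQP''/dQP_0$ has mean one and lies in $[e^{-\alpha},e^\alpha]$. Its variance is therefore at most $(e^\alpha-1)(1-e^{-\alpha})$. Since $M\ge e^{-h}P_0$, it follows that
$$d_\alpha(h)^2\le h^2e^h(e^\alpha-1)^2/e^\alpha .$$
Binary randomized response applied to $\mathbf 1_{y>0}$ attains this bound as $h\downarrow0$. This gives $J_\alpha$.

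The statements on the risk follow from Theorem 3 and the classical fact that $R_{n,\infty}\sim n^{-2}$, the risk of the Pitman estimator [16]. The last claim is the case $\beta=1$ of Proposition 2, after a reflection. ∎

**Remark 4.** The estimator of [1] has relative asymptotic variance $e^\alpha/(e^\alpha-1)^2$ when its preliminary value equals the true parameter. Proposition 3 shows that this variance is optimal for every $\alpha$. It is attained with no such preliminary value, throughout the range $n^{-1/2}\ll\alpha$ and $e^\alpha\ll n$.

## 6 Pathways to practical implementation

The optimization over channels in Lemma 3 has a simple structure. Ghazi, Nasser, Calmon and Issa [13] proved the following for two laws on a finite alphabet. Every Csiszár divergence between the outputs is maximized by sorting the inputs by likelihood ratio, grouping them into contiguous blocks, and applying randomized response to the block label.

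In our setting, $d^2$ is such a divergence and the likelihood ratio is monotone. After discretizing the input as in Appendix C.2, we may therefore restrict attention to randomized response on intervals. Computing the Fisher information of these channels gives
$$J_\alpha=\sup_{k\ge2}\ \sup_{0=u_0<\dots<u_k=1}\ \frac{\lambda^2}{k+\lambda}\sum_{i=1}^k\frac{(j(u_i)-j(u_{i-1}))^2}{1+\lambda(u_i-u_{i-1})},$$
with the convention $j(0)=j(1)=0$. None of our proofs uses this formula.

Our preliminary estimator takes $O(\log n)$ rounds, and we have not optimized its constants or the exponent $1/6$. Two exact constants remain undetermined, although we obtain the corresponding rates. They are the constant in the critical window $e^\alpha\asymp n$, and the constant for unbounded densities below the threshold.

## Appendix A. Tools: private localization by robust tests

**Proposition 4.** *Let $\rho$ be a $D$-doubling metric on $\mathcal P$ with $d_\alpha\le\rho$. Suppose that $d_\alpha\ge c_0\rho$ for all pairs with $\rho\ge n^{-1/2}$, where $0<c_0\le1$. Then some $\alpha$-protocol on $n$ users produces a finitely-valued estimator $\hat P\in\mathcal P$ with*
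$$\sup_P\mathbb P_P\big(\rho(\hat P,P)>x/\sqrt n\big)\le Ce^{-cx}\qquad\text{for all }x>0.$$
*The constants depend only on $D$ and $c_0$.*

*Proof.* There is $N=N(D,c_0)$ such that any ball of radius $r$ is covered by $N$ balls of radius $c_0r/160$. Put $r_i=2^iA/\sqrt n$, with $A=4N^2/c_0$.

Let $I\ge0$ be the first index for which $r_I$ is at least the diameter of $\mathcal P$. If $I=0$, any constant estimator works. Otherwise $r_{I-1}\le2/c_0$, which implies $n2^{-i}\ge N^2$ for $i\le I$. We start from any $\hat P_I$ and run stages $i=I,\dots,1$.

*A stage.* Cover the ball with centre $\hat P_i$ and radius $r_i$ by at most $N$ balls of radius $c_0r_i/160$ that meet it. Call their centres $P_k$. To each pair with $\rho(P_k,P_l)\ge r_i/4$, assign $\lfloor n2^{-i}/N^2\rfloor$ new users. They use a channel with finitely many outputs for which $\sqrt V\ge c_0r_i/16$.

The sign of $\sum t(Z)$ over these users decides the winner of the pair. Let $\hat P_{i-1}$ be a centre that wins all its tests, or any centre if there is none. In total, at most $n$ users are used.

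*Error of a stage.* Suppose $\rho(P,\hat P_i)\le r_i$, and choose $k$ with $\rho(P,P_k)\le c_0r_i/160$. Consider a test involving $P_k$, oriented so that $(QP_k)t=-V$. We have $d(QP,QP_k)\le\sqrt V/10$ and $|t|\le1$. By (1) and (2),
$$(QP)t^2\le4V,\qquad (QP)t\le-4V/5 .$$
Bernstein's inequality shows that $P_k$ wins all its tests, except with probability at most $Ne^{-c2^i}$. When it does, $\rho(\hat P_{i-1},P_k)<r_i/4$, and so $\rho(\hat P_{i-1},P)\le r_{i-1}$.

*Conclusion.* Put $\hat P=\hat P_0$. If no stage fails, the error is at most $r_0$. Stage $l$ always moves the centre by at most $2r_l$, so a first failure at stage $i$ leaves an error of at most $5r_i$. Hence
$$\mathbb P_P(\rho(\hat P,P)>5r_i)\le\sum_{l>i}Ne^{-c2^l}\qquad(i\ge0),$$
which gives the claim. ∎

**Lemma 4.** *Suppose that a location family on $[-B,B]$ satisfies $d_\alpha(Kh)^2\ge c_1K^\gamma d_\alpha(h)^2$ for $K\ge1$ and $Kh\le2B$, where $c_1,\gamma>0$. Then it is doubling for $d_\alpha$, and $n$ users yield an estimator with*
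$$\mathbb P_\theta(|\tilde\theta-\theta|\ge yh)\le C\exp\big(-cy^{\gamma/2}\sqrt n\,d_\alpha(h)\big)\qquad(h>0,\ y\ge1). \tag{6}$$
*These constants depend only on $c_1$ and $\gamma$. If moreover $\delta\le2B$ and $nd_\alpha(\delta)^2\asymp1$, then $R_{n,\alpha}\asymp\delta^2$.*

*Proof.* Take a $d_\alpha$-ball of radius $r$ and Euclidean diameter $\ell$. It contains two points at least $\ell/2$ apart whose $d_\alpha$-distance is at most $2r$. For $h\le\ell/(2K)$, the hypothesis gives $d_\alpha(h)^2\le4r^2/(c_1K^\gamma)$. This is at most $r^2/4$ for a large constant $K$, which proves doubling.

Proposition 4 with $\rho=d_\alpha$, combined with the hypothesis, gives (6). Taking $h=\delta$ yields $R_{n,\alpha}\le C\delta^2$. For the lower bound, $d_\alpha(\delta/K)^2\le1/(2n)$ for a large constant $K$, and Point 1 of Theorem 1 applies. ∎

## Appendix B. Proof of main results

### B.1 Proof of Theorem 1

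The Hellinger affinity of two laws is $1-H^2/2$. Given the past, the two conditional laws of $Z_i$ under $P$ and $P'$ have affinity at least $1-H_\alpha^2/2$. Integrating out $Z_n,\dots,Z_1$ in turn gives
$$1-\tfrac12H(\Pi_P,\Pi_{P'})^2\ge\big(1-\tfrac12H_\alpha(P,P')^2\big)^n. \tag{7}$$
Therefore $\mathrm{TV}(\Pi_P,\Pi_{P'})^2\le nH_\alpha^2\le nd_\alpha^2/2$.

Choose a pair with $d_\alpha\le1/\sqrt{2n}$ and $|\psi(P)-\psi(P')|>2v$. The events of success under $P$ and under $P'$ are disjoint, and the total variation is at most $\frac12$. This proves Point 1.

For Point 2, apply Proposition 4 with $\rho=d_\alpha$ and take $\hat\psi=\psi(\hat P)$. ∎

### B.2 Proof of Theorem 2

Since $|s|\le1$, we have $\eta_n\le ne^{-\alpha_n}$, so Point 1 follows from Point 2. To prove Point 2, fix $\kappa\in(0,\frac14)$, and put $n_1=\lceil\kappa n\rceil$ and $n_2=n-n_1$. We may assume $\alpha_n<\infty$.

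**Step 1: localization.** For large $n$ and pairs with $d^2\ge1/n$,
$$\int_a^1(s^*)^2\ge d^2/4-2\eta_nd^2\ge d^2/8 .$$
Proposition 1 gives $d_\alpha\ge cd$ for these pairs. Apply Proposition 4 with $\rho=d$ to the first $n_1$ users, and call the result $\tilde P$. For each $\varepsilon\in(0,1)$ there is $K\ge1$, independent of $n$, such that $d(\tilde P,P)\le K/\sqrt n$ with probability at least $1-\varepsilon$.

**Step 2: simulating the other $n_2$ observations.** Condition on $\tilde P$. Cover the ball of radius $K/\sqrt n$ around it by balls of radius $\varepsilon/\sqrt n$ that meet it. Their centres $P_1,\dots,P_N$ are at mutual distance at most $4K/\sqrt n$, and $N$ is bounded independently of $n$. In this step, $C'$ denotes constants depending only on $D$, $K$ and $\varepsilon$. Put
$$\nu=\frac1N\sum_iP_i,\qquad \ell_i=\frac{dP_i}{d\nu},\qquad y=(\sqrt{\ell_i}-1)_{i\le N}\in\mathbb R^N .$$
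Let $y^*$ be the nonincreasing rearrangement of $|y|$ under $\nu$. We claim that
$$\int|y|^2d\nu\le\frac{C'}n,\qquad \int_0^a(y^*)^2\le\frac{C'\eta_n}n. \tag{8}$$

Write $s_{il}$ and $M_{il}$ for the quantities attached to the pair $(P_i,P_l)$. For $0\le\chi\le1$, convexity of $q\mapsto(\sqrt p-\sqrt q)^2$ gives
$$\int\chi\,y_i^2\,d\nu\le\frac1N\sum_l\int\chi\,(\sqrt{\ell_i}-\sqrt{\ell_l})^2d\nu\le2\max_l\int\chi\,s_{il}^2\,dM_{il}.$$
Taking $\chi=1$ proves the first bound. If $\nu\chi\le a$, then $M_{il}\chi\le Na$, so the last integral is at most $N\int_0^a(s_{il}^*)^2$. Summing over $i$ and maximizing over $\chi$ proves the second bound.

*The partition.* Fix $\xi\in(0,1)$. For each $k\in\mathbb Z$, cut the shell $\{2^k<|y|\le2^{k+1}\}$ into at most $L=L(N,\xi)$ Borel pieces of diameter at most $\xi2^k$. Their preimages in $\mathcal X$ are the cells. Put $w=2a/\xi^2$, and take $n$ large enough that $Lw<1$.

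Call a cell heavy if its $\nu$-mass is at least $w$. Let $W$ be the complement of the union of the heavy cells. Then $W$ has mass at most $Lw$ in each shell. Put $r=y^*(Lw)$. Separating the set $\{|y|>r\}$ and summing a geometric series over the remaining shells gives
$$\int_W|y|^2d\nu\le\int_0^{Lw}(y^*)^2+3Lw\,r^2\le4\int_0^{Lw}(y^*)^2 .$$
If $\nu(W)\ge w$, keep $W$ as one more cell. Otherwise merge it with a heavy cell $C_0$. We obtain a finite partition $\mathcal C$ whose cells all have mass at least $w$.

On each heavy cell, approximate $y$ by one of its values there. On $W$, use $0$ in the first case and the value $y_0$ chosen for $C_0$ in the second. In the second case $|y|\ge|y_0|/2$ on a set of mass at least $w$, so $\nu(W)|y_0|^2\le4\int_0^w(y^*)^2$. Consequently, by (8),
$$\int\big|y-\mathbb E_\nu[y\mid\mathcal C]\big|^2d\nu\le\xi^2\int|y|^2d\nu+16\int_0^{Lw}(y^*)^2\le\frac{C'}n\Big(\xi^2+\frac{L\eta_n}{\xi^2}\Big). \tag{9}$$

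*The channel.* A user holding $x$ releases the cell $C\in\mathcal C$ with probability
$$(1-\xi^2)\mathbf 1_C(x)+\xi^2\nu(C).$$
The ratio of two such probabilities is at most $1+1/(\xi^2w)=1+e^\alpha/2\le e^\alpha$, so the channel is private. On receiving $C$, the analyst draws a point from $\nu(\cdot\mid C)$.

Let $T$ be the resulting kernel from $\mathcal X$ to $\mathcal X$, and put $\bar\ell_i=\mathbb E_\nu[\ell_i\mid\mathcal C]$. Then $TP_i$ has $\nu$-density $(1-\xi^2)\bar\ell_i+\xi^2$. Since $\bar\ell_i^{1/2}\ge\mathbb E_\nu[\ell_i^{1/2}\mid\mathcal C]$,
$$\mathbb E_\nu\big[(\ell_i^{1/2}-\bar\ell_i^{1/2})^2\mid\mathcal C\big]\le2\,\mathrm{Var}_\nu(y_i\mid\mathcal C).$$
Convexity of $H^2$, together with (8) and (9), gives
$$nH(TP_i,P_i)^2\le C'(\xi^2+L\eta_n/\xi^2).$$
Choose first $\xi$ small and then $n$ large, so that the right side is at most $\varepsilon^2$.

Every $P$ in the ball lies within Hellinger distance $\varepsilon/\sqrt n$ of some $P_i$, and $T$ contracts this distance. Hence $H(TP,P)\le3\varepsilon/\sqrt n$. Including the failure probability of Step 1, the law of the $n_2$ simulated points is within $4\varepsilon$ of $P^{\otimes n_2}$ in total variation. As $\varepsilon$ is arbitrary, this error can be made $o(1)$ for fixed $\kappa$.

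**Step 3: replacing the first $n_1$ observations.** Given a true sample of size $n_2$, Proposition 4 with $\alpha=\infty$ provides $\check P$ with $\mathbb E\,d(\check P,P)\le C/\sqrt n$. Here $C$ does not depend on $\kappa$. Append $n_1$ independent draws from $\check P$. The law of the result is at total variation distance at most
$$\sqrt{n_1}\,\mathbb E H(\check P,P)\le C\sqrt\kappa$$
from $P^{\otimes n}$. Applying this operation to the output of Step 2 gives a total error of $C\sqrt\kappa+o(1)$. Letting $\kappa\to0$ slowly proves Point 2.

**Proof of Point 3.** Take pairs with $nd^2=O(1)$. Affinity does not decrease under a kernel, and it is uniformly continuous for total variation. If privacy is free, (7) therefore gives
$$(1-H_\alpha^2/2)^n\le(1-H^2/2)^n+o(1).$$
Since $H_\alpha\le H$ and $nH^2$ is bounded, it follows that $n(H^2-H_\alpha^2)\to0$.

Let $\varphi(v)=2-2\sqrt{1-v^2}$. Then $H^2=\mathbb E\varphi(s)$ and $H(QP,QP')^2=\mathbb E\varphi(t)$. As $\varphi(v)-v^2$ is convex,
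$$H^2-H(QP,QP')^2\ge\mathbb Es^2-\mathbb Et^2=\mathbb E(s-t)^2 .$$
So there are private channels with finitely many outputs for which $n\mathbb E(s-t)^2\to0$.

Put $q_z=\inf_xQ(\{z\}\mid x)$, so that $q_z\le Q(\{z\}\mid x)\le e^\alpha q_z$. Let $U$ be as in the proof of Proposition 1, conditionally independent of $Z$ given $X$. Using $Ms=0$,
$$\mathbb E[t^2\mathbf 1_{U\le a}]\le\sum_zq_z\,t(z)^2\le\sum_zq_z\,M\big[(s-t(z))^2\big]\le\mathbb E(s-t)^2 .$$
Hence $\int_0^a(s^*)^2=\mathbb E[s^2\mathbf 1_{U\le a}]\le4\,\mathbb E(s-t)^2=o(1/n)$. ∎

### B.3 Proof of Theorem 3

**Point 1.** Put $\alpha'=\alpha\wedge\log n$, so that $1\wedge\alpha'=\bar\alpha$. Let $\delta=1\wedge(nJ_{\alpha'})^{-1/2}$. Since $nJ_{\alpha'}\ge c$, we have $\delta^2\asymp1/(nJ_{\alpha'})$.

On the set $\bar u>e^{-\alpha'}/4$, Point 3 of Lemma 1 gives $\delta^2\zeta^2\le Ce^{\alpha'}/(n\bar\alpha^2)\le C$. Therefore
$$\bar\alpha^2\Psi_{\alpha'}(\delta)\asymp\delta^2J_{\alpha'}\asymp1/n .$$
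Also $0\le\Psi_\alpha-\Psi_{\alpha'}\le1/(2n)$. Thus $nd_\alpha(\delta)^2\asymp1$, and Lemma 4 with $\gamma=1$ concludes.

**Point 2, lower bound.** The output spaces are standard Borel. So $Q_i(\cdot\mid x,z_{<i})$ has a jointly measurable density $q_i(z_{\le i},x)\in[e^{-\alpha},e^\alpha]$ with respect to $Q_i(\cdot\mid0,z_{<i})$. With respect to a fixed probability measure, the transcript has density $\prod_iv_i$, where
$$v_i(z_{\le i},\theta)=\int q_i(z_{\le i},x)f(x-\theta)\,dx\ge e^{-\alpha}.$$
Each $v_i$ is Lipschitz in $\theta$, uniformly in $z$, because $\|f(\cdot-h)-f\|_1\le2|h|$. By Fubini's theorem, for almost every $\theta$ all the $v_i$ are differentiable at $\theta$ for almost every transcript.

At such a $\theta$, dominated convergence shows that the scores $\partial_\theta v_i/v_i$ are martingale differences. Their conditional variances equal $\lim_{h\to0}d(Q_iP_\theta,Q_iP_{\theta+h})^2/h^2\le J_\alpha$. The Fisher information of the transcript is thus at most $nJ_\alpha$ almost everywhere.

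The van Trees inequality [14] bounds the Bayes risk below by the inverse of the sum of the mean Fisher information and the information of the prior. The prior $B^{-1}\cos^2(\pi\theta/2B)$ has information $\pi^2/B^2$, which gives the claim.

**Point 2, upper bound.** The condition $m\ge1$ implies $\alpha\le\log n$. By Point 1, we may therefore assume that $m$ exceeds a large constant. Set
$$\kappa=m^{-1/6},\qquad K=m^{1/9},\qquad h=\frac K{\sqrt{nJ_\alpha}},\qquad \varepsilon^2=\frac K{c_*\sqrt m}.$$
Then (5) holds. Use $n_1=\lceil\kappa n\rceil\le2\kappa n$ users to compute the estimator $\tilde\theta$ of Lemma 4. The other $n_2$ users apply the channel of Lemma 3 for the interval $[\tilde\theta-h/2,\tilde\theta+h/2]$. Let $\hat\theta$ be the average of their values $Y$, projected onto this interval.

If the interval contains $\theta$, the conditional risk is at most $(1+C\varepsilon)/(n_2J_\alpha)+C\varepsilon^2h^2$. Otherwise $|\hat\theta-\theta|\le2|\tilde\theta-\theta|$. Lemma 2 gives $\sqrt{n_1}\,d_\alpha(h/2)\ge c\sqrt\kappa K=cm^{1/36}$. Integrating (6) then yields
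$$\mathbb E_\theta\big[(\tilde\theta-\theta)^2\mathbf 1_{|\tilde\theta-\theta|>h/2}\big]\le Ch^2e^{-cm^{1/36}} .$$
Altogether,
$$nJ_\alpha\,\mathbb E_\theta(\hat\theta-\theta)^2\le1+C\big(\kappa+\varepsilon+\varepsilon^2K^2+K^2e^{-cm^{1/36}}\big)\le1+Cm^{-1/6}.$$
The last assertion of Point 2 follows because $nJ_\alpha\ge cm$.

**Point 3.** We may assume $\alpha\ge\log n$. With $\delta$ as in Point 1, we have $\delta^2\asymp R_{n,\infty}$ and $nd(\delta)^2\asymp1$. By Lemmas 1 and 4, the models are doubling for $d$, uniformly in $f$.

Suppose that an experiment simulates a raw sample of size $n'$ with total variation error $\varepsilon$, and also provides an estimator with $\mathbb E_\theta(\tilde\theta-\theta)^4\le C_0\delta^4$. Apply a nearly minimax estimator to the simulated sample, and project it onto $[\tilde\theta-y\delta,\tilde\theta+y\delta]$.

If this interval contains $\theta$, the projection does not increase the loss and caps it at $4y^2\delta^2$. Otherwise the loss is at most $4(\tilde\theta-\theta)^2$. With $y^4=C_0/\varepsilon$, the minimax risk of the experiment is at most
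$$R_{n',\infty}+4y^2\delta^2\varepsilon+4C_0\delta^2/y^2=R_{n',\infty}+8\delta^2\sqrt{C_0\varepsilon}. \tag{10}$$

The estimators $\tilde P$ and $\check P$ of Appendix B.2 satisfy the fourth moment bound, by Proposition 4 and Point 2 of Lemma 1. For $\check P$, the constant does not depend on $\kappa$. Applying (10) to Steps 1 and 2, and then to Step 3, gives for fixed $\kappa$
$$R_{n,\alpha}\le R_{n_2,\infty}+o(\delta^2),\qquad R_{n_2,\infty}\le R_{n,\infty}+C\kappa^{1/4}\delta^2 .$$
Since $R_{n,\alpha}\ge R_{n,\infty}$, letting $\kappa\to0$ completes the proof. ∎

## Appendix C. Proofs of technical results

### C.1 Proof of Lemma 1

The function $j$ is concave, since $j'=(\log f)'\circ F^{-1}$ is nonincreasing. It is positive with supremum one, so $1\le\zeta(u)\le1/\bar u$. We will use that every nonnegative concave function $g$ on $(0,1)$ satisfies
$$g(v)\le2g(u)\qquad\text{for }v\le u\le\tfrac12. \tag{11}$$

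Consider the pair $(P_0,P_h)$. Under $M$, the variable $U=\frac12(F(X)+F(X-h))$ is uniform. By log-concavity, $s=S_h(U)$ with $S_h$ nondecreasing. The function $G_h(u)=-\int_0^uS_h$ is concave and vanishes at $0$ and $1$. We claim that
$$\frac{h\,j(u)}{2+h\zeta(u)}\le G_h(u)\le\min\Big(\bar u,\frac{h\,j(u)}2\Big). \tag{12}$$

Write $G=G_h(u)$. At a point $x$ where $U=u$, we have $F(x)=u+G$ and $F(x-h)=u-G$. Hence $G\le\bar u$ and
$$h\ge\int_{u-G}^{u+G}\frac{dv}{j(v)},$$
with equality if $G<\bar u$. Convexity of $1/j$ gives $h\ge2G/j(u)$, which is the upper bound.

Concavity gives $j(v)\ge j(u)(1-G/\bar u)$ on the range of integration. This yields the lower bound when $G<\bar u$. When $G=\bar u$, the lower bound is immediate. This proves (12), and in particular $G_h/\bar u\asymp1\wedge h\zeta$.

**Point 1.** Let $\Gamma(u)=\int_0^us^*$. The largest values of $|S_h|$ lie at the two ends of $(0,1)$. Using (11), we get for $u\le\frac12$
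$$G_h(u)\vee G_h(1-u)\le\Gamma(u)\le\max_{v\le u}G_h(v)+\max_{v\le u}G_h(1-v)\le2G_h(u)+2G_h(1-u).$$
It therefore suffices to prove
$$\Lambda_\alpha\asymp\int_{a/4}^{1/2}\frac{\Gamma(u)^2}{u^2}du,\qquad \int_0^a(s^*)^2\asymp\int_0^a\frac{\Gamma(u)^2}{u^2}du .$$
The second relation follows from $s^*\le\Gamma/u$ and Hardy's inequality.

In the first relation, the integral is at most $C\Lambda_\alpha$, by Hardy's inequality and the bound $\Gamma(u)\le\Gamma(a)+\int_0^us^*\mathbf 1_{(a,1)}$. Conversely, $\Gamma/u$ is nonincreasing. So the range $(a/4,a/2)$ contributes at least $\Gamma(a)^2/(4a)$ when $a>0$, and the range $(a/2,1/2)$ contributes at least $\frac12\int_a^1(s^*)^2$.

**Point 2.** It suffices to show $K\Psi_\alpha(h)\le C\Psi_\alpha(Kh)$. By symmetry, we treat only $u\le\frac12$. For $u\le1/(2K)$, (11) gives $\zeta(u)\le2K\zeta(Ku)$. The substitution $v=Ku$ then yields
$$K\int_{a/4<u\le1/(2K)}(1\wedge h\zeta)^2du\le4\Psi_\alpha(Kh).$$
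On the remaining range, $\zeta\le1/u$ bounds the contribution by $2K^2h^2$. Since $\zeta\ge1$ and $Kh\le2B$, this is at most $16B^2\Psi_\alpha(Kh)$.

**Point 3.** The function $d_\alpha(h)$ is subadditive, and it is $O(h)$ by Point 1. Hence $d_\alpha(h)/h$ converges to its supremum as $h\downarrow0$. Point 1 gives the order of the limit, and $\zeta\ge1$ gives the lower bound.

The function $\zeta$ is nonincreasing on $(0,\frac12]$. For $v\in[a/4,a/2]$, (11) gives $\zeta(\varepsilon a)\le\zeta(v)/\varepsilon$. Squaring and averaging over $v$,
$$\zeta(\varepsilon a)^2\le\frac4{a\varepsilon^2}\int_{a/4}^{a/2}\zeta^2\le\frac{Ce^\alpha J_\alpha}{\varepsilon^2\bar\alpha^2}.$$
The right tail is treated in the same way. ∎

### C.2 Proof of Lemma 2

We start from a channel that is nearly optimal for an infinitesimal shift, and move its breakpoints slightly away from the tails. Put $\eta=\varepsilon a$. If $c_*$ is small, Point 3 of Lemma 1 and (5) give $h\zeta\le2\varepsilon$ on $[\eta,1-\eta]$. By (12),
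$$G_h\ge(1-\varepsilon)\,hj/2\qquad\text{on }[\eta,1-\eta]. \tag{13}$$

By the definition of $J_\alpha$ and (2), there are $h'>0$, a private channel with input $U$ and finitely many outputs, and a function $\tau$ such that
$$\mathbb E\,\tau(Z)^2=1,\qquad \mathbb E[S_{h'}(U)\tau(Z)]>(1-\varepsilon)\,h'\sqrt{J_\alpha}/2 .$$
Average the channel over each of $N$ equal subintervals of $(0,1)$. This preserves privacy and the law of $Z$. For large $N$, it also preserves the strict inequality.

Next, permute the subintervals so that $g(u)=\mathbb E[\tau(Z)\mid U=u]$ is nondecreasing. Since $S_{h'}$ is nondecreasing, this does not decrease the correlation. Let $\Delta_i\ge0$ be the jump of $g$ at $u_i=i/N$, for $0<i<N$. Integration by parts and (12) give
$$\int_0^1S_{h'}\,g=\sum_iG_{h'}(u_i)\Delta_i\le\frac{h'}2\sum_ij(u_i)\Delta_i .$$
Hence $\sum_ij(u_i)\Delta_i\ge(1-\varepsilon)\sqrt{J_\alpha}$.

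Now move the breakpoints to $\tilde u_i=\eta+(1-2\eta)u_i$, and use the resulting channel for the pair $(P_0,P_h)$. Only the two outer intervals gain mass, at most $\eta$ each. Privacy gives $\mathbb E[\tau^2\mid U]\le e^\alpha$, so the new channel has $\mathbb E\tau^2\le1+2\varepsilon$.

By concavity, $j(\tilde u_i)\ge(1-2\eta)j(u_i)$. With (13), this gives
$$\mathbb E[S_h(U)\tau(Z)]=\sum_iG_h(\tilde u_i)\Delta_i\ge(1-\varepsilon)^2(1-2\varepsilon)\,h\sqrt{J_\alpha}/2 .$$
Finally, by (2) and the Cauchy–Schwarz inequality,
$$d_\alpha(h)\ge\frac{2\,\mathbb E[S_h\tau]}{\sqrt{\mathbb E\tau^2}}\ge(1-5\varepsilon)\,h\sqrt{J_\alpha}.\qquad ∎$$
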